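\documentclass{report}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Diagonally Bounding the Taylor Remainder Series:\\
A Markov--Grothendieck Inequality and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic bound on the Taylor remainder of a function of $n$ variables has $n^2$ coefficients, too many to store when $n$ is large. Streeter and Dillon proposed using \emph{diagonal} bounds, which have one coefficient per variable. The standard ways of deriving such a bound can lose a factor of $n$.

We show that this loss is not inherent. If a polynomial $p$ has degree $d$ and $|p|\le1$ on $[-1,1]^n$, then at every point $x_0$ of the cube there are weights $w_i\ge0$ such that
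\[
|p(x)-p(x_0)-\nabla p(x_0)\cdot(x-x_0)|\le\sum_i w_i(x_i-x_{0,i})^2,
\qquad \sum_i w_i\le Cd^4,
\]
for all $x$ in the cube, where $C$ is an absolute constant. The exponent $4$ is optimal. Up to the constant, the case $n=1$ is Markov's inequality for second derivatives, and the case $d=2$ is Grothendieck's inequality. The proof has two steps:
\begin{enumerate}
\item We show that the sensitivity bound for polynomials on the Boolean cube survives when each bit is flipped at its own value of an auxiliary real vector.
\item We expand the remainder according to the sizes of the coordinates of $x-x_0$, and apply this bound at each scale.
\end{enumerate}

We then show that for bounds of any order $k\ge2$, the optimal total weight is $\Theta_k(d^{2k}n^{1-2/k})$. Because the dependence on $d$ is polynomial, the dimension-free quadratic bound extends to functions that are analytic in a complex neighborhood of the cube of any fixed width. No finite amount of smoothness suffices. Applications include separable majorizers, and a dimension-free bound on the Jensen gap for arbitrarily dependent random variables.
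\end{abstract}

\tableofcontents

\chapter{Introduction}

A bound on the remainder turns a Taylor polynomial into a guarantee. The AutoBound algorithm of Streeter and Dillon \cite{sd} derives such bounds from the symbolic expression for a function, and they have been used to build majorization-minimization (MM) optimizers that need no learning rate \cite{umm}.

These bounds are expressed in terms of the tensor $(x-x_0)^{\otimes k}$, and so have $n^k$ coefficients in dimension $n$. To reach problems with millions of variables, Streeter and Dillon suggest bounds in terms of the elementwise power $(x-x_0)^k$ \cite[\S3.4]{sd}. For $k=2$ these have the form
\begin{equation}\label{eq:diag}
f(x)\in\underbrace{f(x_0)+\nabla f(x_0)\cdot(x-x_0)}_{\text{Tangent plane}}
+\underbrace{\sum_{i=1}^n[-w_i,w_i]\,(x_i-x_{0,i})^2}_{\text{Diagonal remainder bound}}
\end{equation}
for all $x$ in a box, which we scale to be $[-1,1]^n$. Any algorithm for computing \eqref{eq:diag} is limited by the answer to a prior question: how tight can a bound of this form be?

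We measure tightness by the \emph{weight} $W=\sum_iw_i$. If $L$ is the best constant for which the remainder is at most $L\norm{x-x_0}_\infty^2$ in absolute value, then the best weight lies between $L$ and $nL$. For quadratic functions, Grothendieck's inequality puts it at the lower end of this range. For smooth functions it can be within logarithmic factors of the upper end (\S\ref{sec:limits}).

In this work we answer the question for polynomials, and deduce an answer for analytic functions. Let $\Lambda_k(n,d)$ be the smallest weight that suffices for a diagonal bound of order $k$, at every reference point, for every degree $d$ polynomial bounded by $1$ on the cube. We prove that for $d\ge k\ge2$,
\begin{equation}\label{eq:headline}
\Lambda_k(n,d)=\Theta_k\big(d^{2k}\,n^{1-2/k}\big).
\end{equation}
The factor $d^{2k}$ is already present in one dimension, where it comes from Markov's inequality. Thus the worst-case price of diagonality is $n^{1-2/k}$. In the quadratic case, which is the one used in MM optimization, it is an absolute constant.

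The polynomial dependence on $d$ is essential to the scope of the result. Analytic functions such as log-sum-exp usually have Taylor series that converge on only a small part of the trust region. On the whole region they are sums of polynomials whose sizes decay geometrically, with ratio close to $1$. The bound \eqref{eq:headline} can be summed along such a series, whereas a bound of the form $C^d$ cannot.

\section{Outline}

\begin{itemize}
\item Chapter~\ref{chap:quad} presents the quadratic case of \eqref{eq:headline}, which is our main theorem, and the lemmas behind it.
\item Chapter~\ref{chap:general} treats higher orders and analytic functions, and gives the lower bounds.
\end{itemize}
Chapter~\ref{chap:apps} gives applications, Chapter~\ref{chap:related} reviews earlier work, and Chapter~\ref{chap:end} concludes. Proofs not given in the text are in Appendix A.

\section{An End-to-End Example}\label{sec:example}

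Let $a_1,\dots,a_m\in\{-1,1\}^m$ be the rows of a Hadamard matrix, and consider the quartic in $n=2m$ variables
\[
p(v,y)=\sum_{i=1}^m v_i^2\Big(\frac{a_i\cdot y}{m}\Big)^2 .
\]
Because $\sum_i(a_i\cdot y/m)^2=\norm{y}_2^2/m$, we have $0\le p\le1$ on the cube.

The classical route to \eqref{eq:diag} is to find a diagonal matrix that dominates $\frac12\nabla^2p$ throughout the cube. At $y=a_i$ we have $\frac12\partial^2p/\partial v_i^2=1$. Every $v_i$ therefore needs weight at least $1$, and the total is at least $n/2$.

Now fix a reference point $(0,y_0)$, where $p$ and its gradient vanish. Writing $y=y_0+z$, we have on the whole cube
\[
0\le p(v,y)\le\sum_{i=1}^m2\Big(\frac{a_i\cdot y_0}{m}\Big)^2v_i^2+\sum_{i=1}^m\frac2m\,z_i^2 .
\]
This is a diagonal bound of weight at most $4$. The weights move with the reference point, and the previous paragraph shows that they must. Our main theorem says that such weights exist for every polynomial at every point. The example shows that they cannot be found by enclosing the Hessian.

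\chapter{Quadratic Diagonal Enclosures for Polynomials}\label{chap:quad}

Throughout, $K=[-1,1]^n$ and $\norm f=\sup_K|f|$. Degree means total degree, and polynomials are real unless stated otherwise. The letter $C$ denotes an absolute constant, whose value may change from line to line.

\section{Background: The Inequalities of Markov and Grothendieck}

We use Markov's inequality in the following standard forms, where $\partial_v$ is the derivative in direction $v$ and $e_j$ is the $j$th unit vector. Appendix A includes a short proof.

\begin{lemma}\label{lem:markov}
Let $p$ have degree at most $d$, with $\norm p\le1$.
\begin{enumerate}
\item[(a)] If every coordinate of $\zeta\in\complexes^n$ is within $\epsilon$ of $[-1,1]$, then $|p(\zeta)|\le\exp(d\sqrt{2\epsilon})$. Here $p$ may have complex coefficients.
\item[(b)] For $v\in\reals^n$ and integers $\nu\ge1$, we have $\norm{\partial_v^\nu p}/\nu!\le(4d^2\norm v_\infty/\nu^2)^\nu$. In particular, $\norm{\nabla p(x)}_1\le4d^2$ on $K$.
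\item[(c)] If $S$ has degree at most $D$ and $|S|\le1$ on $\{0,1\}^m$, then $\sum_j|S(e_j)-S(0)|\le8D^2$.
\end{enumerate}
\end{lemma}

For a real matrix $M$, let $\norm M_{\infty\to1}$ be the maximum of $|y^{\mathsf T}My'|$ over real vectors with entries in $[-1,1]$. Grothendieck's inequality \cite{groth,pisier} implies that for any vectors $v_r,v'_s$,
\begin{equation}\label{eq:groth}
\Big|\sum_{r,s}M_{rs}\,v_r\cdot v'_s\Big|\le2\norm M_{\infty\to1}\max_r\norm{v_r}_2\max_s\norm{v'_s}_2 .
\end{equation}
This also holds for complex vectors and the bilinear dot product. To see this, multiply the $v_r$ by a phase that makes the sum real, and take real parts.

\section{Definitions and Notation}

Given $f:K\to\reals$ and $x_0\in K$, we write $z=x-x_0$. We denote by $R_{k-1}(z)$ the difference between $f(x_0+z)$ and the degree $k-1$ Taylor polynomial of $f$ at $x_0$. For a probability vector $\mu$, we put $\norm z_\mu^2=\sum_i\mu_iz_i^2$.

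\begin{definition}[Diagonal enclosure]
A \emph{diagonal enclosure of order $k$} of $f$ at $x_0$ is a vector $w\ge0$ such that
\[
|R_{k-1}(z)|\le\sum_{i=1}^nw_i|z_i|^k\qquad\forall z\in K-x_0 .
\]
Its \emph{weight} is $\sum_iw_i$.
\end{definition}

\section{The Markov--Grothendieck Inequality}

\begin{theorem}\label{thm:main}
Let $p$ have degree at most $d$, with $\norm p\le1$. For every $x_0\in K$ there is a probability vector $\mu$ such that
\[
|R_1(z)|\le Cd^4\norm z_\mu^2\qquad\forall z\in K-x_0 .
\]
\end{theorem}

The exponent is optimal, because the Chebyshev polynomial $T_d$ has $T_d''(1)=d^2(d^2-1)/3$. The theorem can also be applied to the remainder itself. It then gives an enclosure of weight at most $Cd^4\sup|R_1|$, while every enclosure has weight at least $\frac14\sup|R_1|$. So for each individual polynomial, the best weight matches the true size of the remainder up to a factor independent of $n$.

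The rest of this section describes the proof.

\subsection{Reduction to Finitely Many Points}

The following is the usual minimax argument behind Pietsch domination (see \cite{pisier}).

\begin{lemma}\label{lem:dual}
Let $R$ be a real function on $Z\subseteq\reals^n$. Suppose that for all $m$ and all $z^1,\dots,z^m\in Z$, repetitions allowed,
\[
\sum_j|R(z^j)|\le WN,\qquad\text{where } N=\max_i\sum_j(z^j_i)^2 .
\]
Then there is a probability vector $\mu$ with $|R(z)|\le W\norm z_\mu^2$ on $Z$.
\end{lemma}

Superscripts will always index points, and subscripts coordinates. The bound on $\sum_j(z_i^j)^2$ allows a coordinate to be large in a few of the points, or small in many of them. Markov's inequality is suited to the first case and Grothendieck's to the second. The difficulty is that each point may have coordinates of every size, and $p$ multiplies them together.

\subsection{Encoding Points with Boolean Variables}

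To apply Lemma~\ref{lem:markov}(c), we want a polynomial map of low degree that sends $e_j$ to the $j$th point and keeps the rest of $\{0,1\}^m$ inside $K$. We build it from the following \emph{selectors}, a weighted form of the Chebyshev polynomial for the promise version of OR \cite{kt,abk}.

\begin{lemma}\label{lem:select}
Let $g\in[0,1]^m$ and $M\ge\max\{1,\sum_jg_j\}$. There are polynomials $\omega_1,\dots,\omega_m$ of degree at most $3\sqrt M$ such that $\omega_j(e_j)=g_j$ and, for $b\in\{0,1\}^m$,
\[
\omega_j(b)\ge0,\qquad \sum_j\omega_j(b)\le1,\qquad \omega_j(b)=0\ \text{ if } b_jg_j=0 .
\]
\end{lemma}

\subsection{Sensitivity with a Moving Base Point}

Small coordinates are too numerous to be encoded in this way. We keep them as a real argument $h$, which takes a different value for each $j$. The next theorem is the central step.

\begin{theorem}\label{thm:moving}
Let $D\ge1$. Let $G(h,b)$ be a polynomial of degree at most $2$ in $h$ and at most $D$ in $b$, with $|G|\le1$ on $K\times\{0,1\}^m$. If $h^1,\dots,h^m\in K$ satisfy $\sum_j(h_i^j)^2\le D^2$ for every $i$, then
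\[
\sum_{j=1}^m|G(h^j,e_j)-G(h^j,0)|\le CD^2 .
\]
\end{theorem}

The usual proof of a sensitivity bound averages over independent bits of bias $\beta$, and applies Markov's inequality in $\beta$. We instead average each coefficient of $G(\cdot,b)$ under its own product measure, with complex biases determined by the $h^j$. These are chosen so that, for every $b$, the likelihood ratios are dot products of bounded vectors. Grothendieck's inequality then bounds the total for all $\beta$ outside a window of size $O(D^{-2})$ near zero, and Lemma~\ref{lem:markov}(a) carries the bound across the window.

\subsection{Large Coordinates}

Combining the two preceding results gives the estimate that we use at each scale $\rho$.

\begin{lemma}\label{lem:scale}
Let $N\ge1$, $0<\rho\le d^{-2}$ and $D=\sqrt N/\rho$. Let $P(x,u,h)$ have degrees at most $d$, $\kappa$ and $2$ in $x$, $u$ and $h$, with $|P|\le1$ on $K^3$. Let $x_0\in K$, $a^j\in K-x_0$ and $u^j,h^j\in K$. Suppose that for every coordinate $i$:
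\begin{enumerate}
\item $\sum_j(a_i^j)^2\le N$, and each nonzero $a_i^j$ has $|a_i^j|>\rho$;
\item at most $4D^2$ of the numbers $u_i^j$ are nonzero;
\item $\sum_j(h_i^j)^2\le D^2$.
\end{enumerate}
Then
\[
\sum_j|P(x_0+a^j,u^j,h^j)-P(x_0,0,h^j)|\le C(1+\kappa)^2D^2 .
\]
\end{lemma}

Substituting selectors directly for $x$ would multiply the degree by $d$, and lose a factor of $d^2$. We avoid this by grouping the entries of the $a^j$ by size. Large entries are rare, so their selectors have low degree. Smaller entries are more common, but only a few terms of the Taylor series matter for them.

\subsection{Summing Over Scales}

Let $z_{>\rho}$ be obtained from $z$ by zeroing the coordinates with $|z_i|\le\rho$, and let $z_{\le\rho}=z-z_{>\rho}$. With $\rho_t=2^{-t}d^{-2}$, define
\[
\mathcal T(x;h)=p(x)+\partial_hp(x)+\tfrac12\partial_h^2p(x),\qquad
A_t(z)=\mathcal T(x_0+z_{>\rho_t};\,z_{\le\rho_t}).
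\]
Thus $A_t$ treats the large coordinates exactly and the small ones to second order. For large $t$ it equals $p(x_0+z)$, and so
\begin{equation}\label{eq:telescope}
R_1(z)=\tfrac12\partial_{z_{\le\rho_0}}^2p(x_0)-\partial_{z_{>\rho_0}}p(x_0)
+\big[A_0(z)-\mathcal T(x_0;z_{\le\rho_0})\big]+\sum_{t\ge0}\big[A_{t+1}(z)-A_t(z)\big].
\end{equation}
The $t$th increment is of third order in $\rho_t$, and hence has size $O(8^{-t})$. It is only quadratic in the small coordinates, so Lemma~\ref{lem:scale} applies, at a cost of $D^2=4^td^4N$. The resulting series converges, which gives Theorem~\ref{thm:main}. The formal proof is in Appendix A.

\section{Centered Trust Regions}

Polynomials oscillate more slowly in the middle of the cube than near its boundary. Replacing Markov's inequality by Bernstein's gives a better bound there.

\begin{theorem}\label{thm:center}
If $x_0=0$, the factor $d^4$ in Theorem~\ref{thm:main} can be replaced by $d^2\log^2(2d)$.
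\end{theorem}

This is optimal up to the logarithms, because $|T_d''(0)|=d^2$ for even $d$.

\chapter{Generalization to Higher Orders and Analytic Functions}\label{chap:general}

\section{Enclosures of Arbitrary Order}

A remainder of order $k$ contains $k$ factors of $z$. Two of them can be measured in a weighted Euclidean norm, and this determines the price of a diagonal bound.

\begin{theorem}\label{thm:order}
Let $p$ have degree at most $d$, with $\norm p\le1$. For every $x_0\in K$ there is a probability vector $\mu$ such that, for all $k\ge2$ and $z\in K-x_0$,
\begin{equation}\label{eq:mixed}
|R_{k-1}(z)|\le Cd^{2k}\norm z_\infty^{k-2}\norm z_\mu^2 .
\end{equation}
Consequently $\Lambda_k(n,d)\le Cd^{2k}n^{1-2/k}$. Conversely, for $n\ge2$ and $d\ge k\ge2$,
\[
\Lambda_k(n,d)\ge\tfrac14(20k^2)^{-k}\,d^{2k}n^{1-2/k}.
\]
\end{theorem}

\section{Analytic Functions}

Let $\Omega_\delta$ be the set of complex numbers at distance less than $\delta$ from $[-1,1]$. A function built from $\exp$, $\log$, softplus and arithmetic, with no singularity on $K$, is holomorphic and bounded on $\Omega_\delta^n$ for some $\delta>0$.

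\begin{theorem}\label{thm:analytic}
Let $0<\delta\le1$, and let $f:K\to\reals$ extend holomorphically to $\Omega_\delta^n$ with $|f|\le1$. At every $x_0\in K$, and for every $k\ge2$, $f$ has a diagonal enclosure of order $k$ and weight at most
\[
C_k\,e^{(4k+2)/\delta}\,n^{1-2/k},
\]
where $C_k$ depends only on $k$. In particular, it has a quadratic diagonal enclosure of weight at most $Ce^{10/\delta}$.
\end{theorem}

The enclosure is valid on all of $K$, even where the Taylor series at $x_0$ diverges.

\section{Limitations}\label{sec:limits}

Log-sum-exp shows that the exponential dependence on $1/\delta$ is necessary, even for convex functions.

\begin{proposition}\label{prop:lse}
Let $n\ge4$, $\delta=1/(2\ln n)$ and $f(x)=\delta\ln\big(\frac1n\sum_ie^{x_i/\delta}\big)$. Then $f$ is holomorphic on $\Omega_\delta^n$ with $|f|\le2$. Every quadratic diagonal enclosure of $f$ at $0$ has weight at least $n/4=\frac14e^{1/(2\delta)}$.
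\end{proposition}

By Cauchy's estimate, this function satisfies $\norm{\partial_v^sf}\le2\,s!\,(2\ln n)^s\norm v_\infty^s$. So if we assume only that a fixed number of derivatives are bounded in this sense, the weight can be as large as $n/\operatorname{polylog}n$.

Our theorems assert that tight enclosures exist. They do not give an efficient algorithm that certifies one. We have also made no attempt to optimize the absolute constants, which are large.

\section{Future Work}

Three questions remain open.
\begin{enumerate}
\item \emph{The center of the cube.} Can the logarithms in Theorem~\ref{thm:center} be removed?
\item \emph{Other trust regions.} For matrix variables in a spectral norm ball, is there an analogue of Theorem~\ref{thm:main} with polynomial dependence on $d$?
\item \emph{Computation.} For which classes of expressions can weights of the optimal order be certified efficiently?
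\end{enumerate}

\chapter{Applications}\label{chap:applications}

In this chapter, $f$ is a function that has a quadratic diagonal enclosure of weight at most $W$ at every point of $K$. We may take $W=Cd^4\norm f$ for a polynomial of degree $d$, and $W=Ce^{10/\delta}$ in the setting of Theorem~\ref{thm:analytic}.

\section{Separable Majorizers}

The upper bound in \eqref{eq:diag} is a majorizer that is a sum of functions of one variable. It can be minimized over $K$ one coordinate at a time. This remains true after adding any separable penalty, or restricting each variable to a finite set of values.

The weights can be learned from observed violations by multiplicative updates, as in Littlestone's Winnow algorithm \cite{winnow}. Fix $x_0$ and $\epsilon>0$, and let $\pi$ start as the uniform probability vector. Whenever we meet a point $z\in K-x_0$ with
\[
|R_1(z)|>2W\norm z_\pi^2+\epsilon,
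\]
we multiply each $\pi_i$ by $\exp(z_i^2/4)$ and renormalize. Given the tangent plane, each test and update needs one evaluation of $f$ and $O(n)$ further operations.

\begin{proposition}
For any sequence of points, this procedure makes at most $4W\ln(n)/\epsilon$ updates.
\end{proposition}
\begin{proof}
Let $|R_1(z)|\le W\norm z_\mu^2$ on $K-x_0$, and put $q_i=z_i^2/4\in[0,1]$. At an update, $\mu\cdot q-2\pi\cdot q>\epsilon/(4W)$. Because $e^{q_i}\le1+2q_i$, the divergence $\mathrm{KL}(\mu\,\|\,\pi)$ falls by $\mu\cdot q-\ln\sum_i\pi_ie^{q_i}\ge\mu\cdot q-2\pi\cdot q$. It is initially at most $\ln n$, and is never negative.
\end{proof}

\section{A Dimension-Free Bound on the Jensen Gap}

Streeter and Dillon bound the Jensen gap of a scalar random variable by a multiple of its variance. Taking expectations in \eqref{eq:diag} with $x_0=\E X$ gives the same conclusion in any dimension.

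\begin{proposition}
For every random vector $X$ in $K$,
\[
|\E f(X)-f(\E X)|\le\sum_iw_i\operatorname{Var}X_i\le W\max_i\operatorname{Var}X_i,
\]
where $w$ depends only on $f$ and $\E X$.
\end{proposition}

Nothing is assumed about the dependence among the coordinates. For example, suppose each $X_i\in\{-1,0,1\}$ has mean zero and is nonzero with probability $\epsilon$. Then the gap is at most $W\epsilon$. The usual smoothness bound is proportional to $\E\norm X_\infty^2$, which can equal $1$ as soon as $\epsilon\ge1/n$.

\chapter{Related Work}\label{chap:related}

Diagonal quadratic bounds have long been used in optimization, for example in separable surrogates \cite{depierro} and in the $\alpha$BB method \cite{abb}. Balles et al.\ \cite{balles} compare smoothness in the maximum norm with separable smoothness, in which one diagonal matrix serves at all reference points. As \S\ref{sec:example} shows, that requirement can cost a factor of $n$ even for quartics. The question studied here arises from the enclosures of \cite{sd}, which are tied to one reference point but hold over the entire trust region.

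For $d=2$, Theorem~\ref{thm:main} is the factorization form of Grothendieck's inequality \cite{pisier}. Blei \cite{blei79,blei14} and Tonge \cite{tonge} proved multilinear extensions. In the notation of Lemma~\ref{lem:dual}, these give $\sum_j|p(z^j)|\le C^d\norm pN^{d/2}$ for homogeneous $p$ of degree $d$. A diagonal enclosure requires a bound that is linear in $N$. The complex product measures in our proof of Theorem~\ref{thm:moving} were suggested by Blei's use of Riesz products. Botelho, Pellegrino and Rueda \cite{bpr} showed that from degree three on, every infinite-dimensional Banach space carries homogeneous polynomials that admit no Pietsch domination. The factor $n^{1-2/k}$ in Theorem~\ref{thm:order} is a quantitative counterpart on the cube.

The closest results with polynomial dependence on the degree are first-order statements about the Boolean cube. Lemma~\ref{lem:markov}(c) goes back to Nisan and Szegedy \cite{ns}; see also \cite{fhkl}. Kulkarni and Tal \cite{kt} bounded fractional block sensitivity by the square of the approximate degree, and Anshu, Ben-David and Kundu \cite{abk} treated partial functions. We borrow from this line of work the idea of composing with the promise version of OR. Lovett and Zhang \cite{lz} developed fractional certificates for bounded polynomials. Theorem~\ref{thm:main} can be read as a second-order fractional certificate on the solid cube.

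Polynomial dependence on the degree was recently obtained for another dimension-free inequality, that of Bohnenblust and Hille \cite{pt,iv}. Those results concern norms of coefficients, and we do not use them. To our knowledge, no bound on $\Lambda_2(n,d)$ that is both independent of $n$ and subexponential in $d$ was previously known.

\chapter{Summary and Conclusions}\label{chap:end}

We have determined what is lost by restricting a Taylor remainder bound to one coefficient per variable. For polynomials of degree $d$, the optimal weight at order $k$ is $\Theta_k(d^{2k}n^{1-2/k})$. The quadratic case is a common extension of the inequalities of Markov and Grothendieck, with no dependence on the dimension. It carries over to analytic functions, and fails under finite smoothness.

For the design of algorithms, this means that the diagonal quadratic form proposed in \cite{sd} is expressive enough for analytic losses in any dimension. To attain its potential, an algorithm must bound the remainder at the reference point itself, because a diagonal bound on the Hessian over the trust region can be a factor of $n$ larger.

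\appendix
\chapter{Proofs}

\section{Preliminary Lemmas}

We use two classical facts \cite{boas}. If an entire function $F$ has exponential type at most $\sigma$ and $|F|\le1$ on $\reals$, then $|F(t)|\le e^{\sigma|\operatorname{Im}t|}$ on $\complexes$ (Phragm\'en--Lindel\"of), and $|F'|\le\sigma$ on $\reals$ (Bernstein).

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
(a) Write $\zeta_i=\cos(\theta_i+\ii\eta_i)$ with $\theta,\eta$ real. Then $2\cosh\eta_i=|\zeta_i-1|+|\zeta_i+1|\le2+2\epsilon$, so $|\eta_i|\le\sqrt{2\epsilon}$. The function $t\mapsto p(\cos(\theta+t\eta))$ has exponential type at most $d\norm\eta_\infty$, and is bounded by $1$ on $\reals$. Evaluate it at $t=\ii$.

(b) For $x\in K$, apply Cauchy's estimate to $s\mapsto p(x+sv)$ on the disc of radius $\epsilon/\norm v_\infty$, with $\epsilon=2\nu^2/d^2$. By (a), the $\nu$th coefficient is at most $(e^2d^2\norm v_\infty/(2\nu^2))^\nu$, and $e^2/2<4$.

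(c) Replacing $b_j^2$ by $b_j$ makes $S$ multilinear without raising its degree. Then $|S|\le1$ on $[0,1]^m$ and $S(e_j)-S(0)=\partial_jS(0)$. Rescale the cube and apply (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $Z'\subseteq Z$ be finite. By repeating points, we obtain $\max_i\sum_z\lambda_z(Wz_i^2-|R(z)|)\ge0$ for every rational probability vector $\lambda$ on $Z'$, and hence for every real one. By the minimax theorem, some $\mu$ satisfies the conclusion on $Z'$. The sets of such $\mu$ are closed in the simplex and have the finite intersection property, so they have a common point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $q=\lceil\pi\sqrt M/2\rceil\le3\sqrt M$ and $\gamma=1-\cos(\pi/q)\le2/M$. The polynomial
\[
s(t)=\tfrac12\big(1-T_q(1-\gamma t)\big)
\]
maps $[0,M]$ into $[0,1]$, with $s(0)=0$ and $s(1)=1$. It is concave on $[0,1]$, because $T_q$ is convex to the right of its last critical point $\cos(\pi/q)$. So the polynomial $r(t)=s(t)/t$ is nonnegative on $[0,M]$, and at least $1$ on $[0,1]$. Put
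\[
\omega_j(b)=b_jg_j\,r(g\cdot b)/r(g_j).
\]
Then $\sum_j\omega_j(b)\le s(g\cdot b)\le1$, and the other properties are immediate.
\end{proof}

\section{Proof of Theorem~\ref{thm:moving}}

We may take $G$ to be multilinear in $b$. Split it into parts $G_0+G_1+G_2$ that are homogeneous in $h$. Evaluating at $0$ and $\pm h$ shows that $|G_0|\le1$, $|G_1|\le1$ and $|G_2|\le2$. Lemma~\ref{lem:markov}(c) takes care of $G_0$.

Add a dummy coordinate $h_0^j=0$. For $r\in\{0,\dots,n\}$, let $\mathbf h_r=(h_r^1,\dots,h_r^m)$. Products of such vectors are taken entrywise. Consider the space of real matrices $Q=(Q_{rs})_{0\le r,s\le n}$ whose entries are multilinear polynomials in $b$ of degree at most $D$, with the norm
\[
\norm Q=\max_{b\in\{0,1\}^m}\norm{Q(b)}_{\infty\to1}.
\]
Put $\Delta=32D$, fix $\sigma\in\{-1,1\}^m$, and define
\[
U(\tau,c)=\sum_{r,s}Q_{rs}\Big(\frac{\tau^2\mathbf 1+\ii\tau\sigma(\mathbf h_r+\mathbf h_s)+c\,\sigma\mathbf h_r\mathbf h_s}{\Delta^2}\Big).
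\]
We will show that
\begin{equation}\label{eq:claim}
|\partial_\tau U(0,0)|\le C\norm Q,\qquad|\partial_cU(0,0)|\le C\norm Q .
\end{equation}

To see that this suffices, first let column $0$ of $Q$ hold the coefficients of the linear form $G_1(\cdot,b)$, with all other entries zero. Then $\norm Q\le1$ and
\[
\Delta^2\partial_\tau U(0,0)=\ii\sum_j\sigma_j\big(G_1(h^j,e_j)-G_1(h^j,0)\big).
\]
Next let $Q$ be the symmetric matrix of $G_2(\cdot,b)$. Since $y^{\mathsf T}Q(b)y'=G_2(\frac{y+y'}2,b)-G_2(\frac{y-y'}2,b)$, we have $\norm Q\le4$, and
\[
\Delta^2\partial_cU(0,0)=\sum_j\sigma_j\big(G_2(h^j,e_j)-G_2(h^j,0)\big).
\]
In each case we choose $\sigma$ to match the signs of the differences. It remains to prove \eqref{eq:claim}.

\paragraph{Step 1: shifting each entry.} Define
\[
Q^\sharp_{rs}(b)=Q_{rs}\big(b+2(\mathbf h_r^2+\mathbf h_s^2)/\Delta^2\big).
\]
We claim that $\norm{Q^\sharp}\le e\norm Q$. Let $(\mathcal LQ)_{rs}=\Delta^{-2}\sum_j(h_r^j)^2\partial_jQ_{rs}$, and define $\mathcal L'$ in the same way with $h_s^j$. These operators preserve our space, and $Q^\sharp=\exp(2\mathcal L)\exp(2\mathcal L')Q$ by Taylor's formula. By symmetry, it is enough to show that $\norm{\mathcal L}\le\frac14$.

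For each $r$, apply Lemma~\ref{lem:select} with $g=\mathbf h_r^2$ and $M=D^2$, and let $\varphi_r$ be the sum of the selectors. It has degree at most $3D$, maps $\{0,1\}^m$ into $[0,1]$, and has $\varphi_r(e_j)=(h_r^j)^2$. Fix $b\in\{0,1\}^m$ and vectors $y,y'$ with entries in $[-1,1]$. With $\oplus$ denoting exclusive or, put
\[
S(b')=\sum_{r,s}y_r\,\varphi_r(b')\,\big(Q_{rs}(b\oplus b')-Q_{rs}(b)\big)\,y'_s .
\]
This polynomial in $b'$ has degree at most $4D$, and is bounded by $2\norm Q$ on $\{0,1\}^m$. Also $S(0)=0$ and $S(e_j)=\pm\sum_{r,s}y_r(h_r^j)^2\partial_jQ_{rs}(b)y'_s$. Lemma~\ref{lem:markov}(c) gives
\[
|y^{\mathsf T}(\mathcal LQ)(b)\,y'|\le\Delta^{-2}\cdot8(4D)^2\cdot2\norm Q=\tfrac14\norm Q .
\]

\paragraph{Step 2: bounding $U$ away from $\tau=0$.} Let $\tau$ be real with $3\le|\tau|\le\Delta/2$, and let $c\in\complexes$ with $|c|\le1$. Put
\[
\gamma_r^j=\ii\tau\sigma_jh_r^j-2(h_r^j)^2,\qquad
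\pi_{rs}^j=\big(\tau^2+\gamma_r^j+\gamma_s^j+c\,\sigma_jh_r^jh_s^j\big)/\Delta^2,
\]
so that $U(\tau,c)=\sum_{r,s}Q^\sharp_{rs}(\pi_{rs}^1,\dots,\pi_{rs}^m)$. Let $b$ have independent Bernoulli coordinates with mean $\beta=\tau^2/\Delta^2$. Because $Q^\sharp$ is multilinear,
\begin{equation}\label{eq:tilt}
U(\tau,c)=\E\sum_{r,s}Q^\sharp_{rs}(b)L_{rs}(b),\qquad
L_{rs}(b)=\prod_{j:\,b_j=1}\frac{\pi_{rs}^j}{\beta}\prod_{j:\,b_j=0}\frac{1-\pi_{rs}^j}{1-\beta}.
\end{equation}

Fix $b$ and $j$, and omit the index $j$. Let $\lambda=1/\tau^2$ if $b_j=1$, and $\lambda=-1/(\Delta^2-\tau^2)$ if $b_j=0$. In both cases the $j$th factor of $L_{rs}(b)$ equals
\[
1+\lambda(\gamma_r+\gamma_s+c\sigma h_rh_s)
=(1+\lambda\gamma_r)(1+\lambda\gamma_s)-(\lambda\gamma_r)(\lambda\gamma_s)+c\sigma\lambda h_rh_s .
\]
This is the dot product of $v_r=(1+\lambda\gamma_r,\ \lambda\gamma_r,\ \sqrt{|\lambda|}\,h_r)$ with a vector that depends only on $s$ and has norm at most $\norm{v_s}_2$. We compute
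\[
\norm{v_r}_2^2=1-4\lambda h_r^2+|\lambda|h_r^2+2\lambda^2(\tau^2h_r^2+4h_r^4).
\]
If $b_j=1$, this equals $1-\lambda h_r^2(1-8\lambda h_r^2)$, which is at most $1$ because $\lambda\le\frac19$ and $|h_r|\le1$. If $b_j=0$, then $|\lambda|\tau^2\le\frac13$ and $|\lambda|\le4/(3\Delta^2)$, so it is at most $1+6|\lambda|h_r^2\le1+8h_r^2/\Delta^2$.

Taking tensor products over $j$, we write $L_{rs}(b)$ as the dot product of a vector depending on $r$ and a vector depending on $s$. Each has squared norm at most $\exp(8D^2/\Delta^2)\le2$. Applying \eqref{eq:groth} for each $b$ in \eqref{eq:tilt}, and using Step 1,
\[
|U(\tau,c)|\le4\norm{Q^\sharp}\le4e\norm Q .
\]

\paragraph{Step 3: extrapolating to $\tau=0$.} Write $U(\tau,c)=U_0(\tau^2,c)+\tau U_1(\tau^2,c)$, where $U_0$ and $U_1$ have degree at most $D$ in their first argument. Using Step 2 at $\pm\tau$, both are bounded by $4e\norm Q$ on $[9,\Delta^2/4]$ when $|c|\le1$. If this interval is mapped affinely onto $[-1,1]$, the point $0$ lands at distance $18/(256D^2-9)\le D^{-2}$ from it. By Lemma~\ref{lem:markov}(a), $|U_0(0,c)|$ and $|U_1(0,c)|$ are at most $C\norm Q$ for $|c|\le1$.

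Finally, $\partial_\tau U(0,0)=U_1(0,0)$, and Cauchy's estimate bounds $\partial_cU(0,0)=\partial_cU_0(0,0)$. This proves \eqref{eq:claim}. \qed

\section{Proof of Lemma~\ref{lem:scale}}

\paragraph{Encoding $u$.} For each $i$, apply Lemma~\ref{lem:select} with $g$ the indicator of $\{j:u_i^j\ne0\}$ and $M=4D^2$, and put $\psi_i(b)=\sum_j\omega_j(b)u_i^j$. The map $\psi$ has degree at most $6D$ and sends $\{0,1\}^m$ into $K$, with $\psi(0)=0$ and $\psi(e_j)=u^j$.

\paragraph{Encoding $a$.} For each coordinate $i$ and each \emph{level} $l\ge0$, let
\[
J_{il}=\{j:16^l\rho<|a_i^j|\le16^{l+1}\rho\}.
\]
Only finitely many levels occur, and $|J_{il}|\le(D/16^l)^2$. Let $\omega_{ilj}$ be the selectors for the indicator of $J_{il}$, with $M=|J_{il}|$, or zero if $J_{il}$ is empty. They have degree at most $3D/16^l$. Put $s_{il}=\sum_j\omega_{ilj}$, and define $\phi_l(b)\in\reals^n$ by
\[
\phi_l(b)_i=\prod_{l'>l}\big(1-s_{il'}(b)\big)\sum_{j\in J_{il}}\omega_{ilj}(b)\,a_i^j .
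\]
For $b\in\{0,1\}^m$, these maps have the following properties.
\begin{enumerate}
\item[(i)] $\phi_l(0)=0$ and $\sum_l\phi_l(e_j)=a^j$.
\item[(ii)] $\phi_l$ has degree at most $4D/16^l$, and $\norm{\phi_l(b)}_\infty\le16^{l+1}\rho$.
\item[(iii)] $x_0+\sum_{l\in I}\phi_l(b)\in K$ for every set $I$ of levels.
\end{enumerate}
For (iii), note that $\sum_ls_{il}\prod_{l'>l}(1-s_{il'})\le1$. So the $i$th coordinate is a convex combination of $x_{0,i}$ and the numbers $x_{0,i}+a_i^j$.

\paragraph{Truncating the translations.} Fix $b\in\{0,1\}^m$. On polynomials of degree at most $d$ in $x$, with the supremum norm on $K$, consider the commuting operators
\[
B_{l,\nu}=\frac{\partial^\nu_{\phi_l(b)}}{\nu!},\qquad
E_l=\sum_{\nu\ge0}B_{l,\nu},\qquad
H_l=\sum_{\nu<c_l}B_{l,\nu},\qquad\text{where }c_l=16\cdot4^l .
\]
The operator $E_l$ is translation by $\phi_l(b)$. By (ii) and Lemma~\ref{lem:markov}(b),
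\begin{equation}\label{eq:tail}
\norm{B_{l,\nu}}\le(64\cdot16^l/\nu^2)^\nu\le4^{-\nu}\qquad\text{for }\nu\ge c_l ,
\end{equation}
and so $\norm{E_l-H_l}\le2\cdot4^{-c_l}$. For any set $I$ of levels and any $q$ of degree at most $d$,
\begin{equation}\label{eq:head}
\Big|\Big(\prod_{l\in I}H_l\,q\Big)(x_0)\Big|\le\norm q\prod_l(1+2\cdot4^{-c_l})\le2\norm q .
\end{equation}
To see this, substitute $H_l=E_l-(E_l-H_l)$, expand, and apply the translations last. By (iii), they move $x_0$ to a point of $K$.

Now expand $\prod_lE_l$ by choosing, for each level, either $H_l$ (in which case we set $\nu_l=0$) or one term $B_{l,\nu_l}$ with $\nu_l\ge c_l$. Apply the result to $P(\cdot,\psi(b),h)$ and evaluate at $x_0$. This gives
\[
P\Big(x_0+\sum_l\phi_l(b),\,\psi(b),\,h\Big)=\sum_{\boldsymbol\nu}G_{\boldsymbol\nu}(h,b),
\]
where $\boldsymbol\nu=(\nu_l)$ ranges over the choices. Let $|\boldsymbol\nu|=\sum_l\nu_l$. By \eqref{eq:tail} and \eqref{eq:head}, $|G_{\boldsymbol\nu}|\le2\cdot4^{-|\boldsymbol\nu|}$ on $K\times\{0,1\}^m$. The polynomial $G_{\boldsymbol\nu}$ has degree at most $2$ in $h$, and its degree in $b$ is at most
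\begin{equation}\label{eq:degree}
6\kappa D+\sum_l(c_l+\nu_l)\frac{4D}{16^l}\le(6\kappa+86+4|\boldsymbol\nu|)D .
\end{equation}
Apply Theorem~\ref{thm:moving} to each $G_{\boldsymbol\nu}$, with the right side of \eqref{eq:degree} in place of $D$. By (i), the sum in the lemma is at most
\[
CD^2\sum_{\boldsymbol\nu}4^{-|\boldsymbol\nu|}(1+\kappa+|\boldsymbol\nu|)^2
\le C(1+\kappa)^2D^2\sum_{\boldsymbol\nu}2^{-|\boldsymbol\nu|}.
\]
The last sum equals $\prod_l(1+2^{1-c_l})\le2$. \qed

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:center}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the hypothesis of Lemma~\ref{lem:dual} for points $z^1,\dots,z^m\in K-x_0$. The case $N=0$ is trivial. Repeating the whole list scales both sides equally, so we may assume $N\ge1$. We sum the absolute value of each term of \eqref{eq:telescope} over $j$.

\emph{The Hessian term.} Two applications of Lemma~\ref{lem:markov}(b) give $\norm{\nabla^2p(x_0)}_{\infty\to1}\le16d^4$. Let $y^j=z^j_{\le\rho_0}$, and let $\sigma_j$ be the sign of $\partial^2_{y^j}p(x_0)$. Apply \eqref{eq:groth} to the vectors $(\sigma_jy_r^j)_j$ and $(y_s^j)_j$. This term contributes at most $16d^4N$.

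\emph{The gradient term.} If $|z_i|>\rho_0$, then $|z_i|\le d^2z_i^2$. Since $\norm{\nabla p(x_0)}_1\le4d^2$, this term contributes at most $4d^4N$.

\emph{The first bracket.} By Lemma~\ref{lem:markov}(b), $P(x,h)=\mathcal T(x;\rho_0h)$ is bounded by $6$ on $K^2$. Apply Lemma~\ref{lem:scale} with $\rho=\rho_0$, $\kappa=0$, $a^j=z^j_{>\rho_0}$, $u^j=0$ and $h^j=z^j_{\le\rho_0}/\rho_0$. The contribution is at most $Cd^4N$.

\emph{The increments.} Fix $t\ge0$, and put $\rho=\rho_t$ and $D^2=N/\rho^2=4^td^4N$. Write
\[
z^j=a^j+\rho u^j+\rho h^j,\qquad a^j=z^j_{>\rho},\qquad\rho h^j=z^j_{\le\rho/2}.
\]
Each nonzero $u_i^j$ has $\frac12<|u_i^j|\le1$, so the three conditions of Lemma~\ref{lem:scale} hold. Taylor expansion in $u$ gives
\[
\mathcal T(x+\rho u;\rho h)-\mathcal T(x;\rho u+\rho h)=\sum_{\substack{0\le s\le2\\ \kappa+s\ge3}}P_{\kappa s}(x,u,h),\qquad
P_{\kappa s}=\frac{\rho^{\kappa+s}}{\kappa!\,s!}\,\partial_u^\kappa\partial_h^sp(x).
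\]
At $(x_0+a^j,u^j,h^j)$, the left side is $A_{t+1}(z^j)-A_t(z^j)$. Every term has $\kappa\ge1$, and so vanishes at $u=0$. By Lemma~\ref{lem:markov}(b), on $K^3$,
\[
|P_{\kappa s}|\le(4\cdot2^{-t})^{\kappa+s}\kappa^{-2\kappa}\le8^{-t}\,4^{\kappa+2}\kappa^{-2\kappa}.
\]
Applying Lemma~\ref{lem:scale} to each term,
\[
\sum_j|A_{t+1}(z^j)-A_t(z^j)|\le C\,8^{-t}D^2\sum_{\kappa\ge1}(1+\kappa)^24^\kappa\kappa^{-2\kappa}\le C\,2^{-t}d^4N .
\]
Summing over $t$ gives $\sum_j|R_1(z^j)|\le Cd^4N$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Let $F(\theta)=p(\sin\theta_1,\dots,\sin\theta_n)$. We work in the space of real trigonometric polynomials whose frequencies have $\ell_1$ norm at most $d$, with the supremum norm on $\reals^n$. There, Bernstein's inequality replaces Lemma~\ref{lem:markov}(b):
\[
\norm{\partial_v^\nu}/\nu!\le(d\norm v_\infty)^\nu/\nu!\le(3d\norm v_\infty/\nu)^\nu .
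\]

Consider Lemma~\ref{lem:scale} with $P(\cdot,u,h)$ in this space, $x_0=0$, $a^j\in[-\frac\pi2,\frac\pi2]^n$ and $\rho\le1/d$. Now $\norm{\phi_l(b)}_\infty\le16^{l+1}/d$, so $\norm{B_{l,\nu}}\le4^{-\nu}$ for $\nu\ge c_l$ if we take $c_l=192\cdot16^l$. Translations are isometries, so \eqref{eq:head} still holds, and the expansion converges absolutely. In \eqref{eq:degree}, the term $c_l\cdot4D/16^l$ is now $768D$ for each level, and there are at most $C\log(2/\rho)$ levels. Hence the lemma holds with an extra factor of $\log^2(2/\rho)$.

Apply \eqref{eq:telescope} to $F$ with $\rho_t=2^{-t}/d$. The Hessian and gradient terms each contribute at most $d^2N$, and the first bracket at most $Cd^2N\log^2(2d)$. In the $t$th increment we have $|P_{\kappa s}|\le8^{-t}/\kappa!$ and $D^2=4^td^2N$, so it contributes at most $C2^{-t}(1+t)^2d^2N\log^2(2d)$. By Lemma~\ref{lem:dual}, for some $\mu$,
\[
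|F(\theta)-F(0)-\nabla F(0)\cdot\theta|\le Cd^2\log^2(2d)\norm\theta_\mu^2\qquad\forall\theta\in[-\tfrac\pi2,\tfrac\pi2]^n .
\]
Put $\theta_i=\arcsin z_i$, so that $|\theta_i|\le\frac\pi2|z_i|$ and $|\theta_i-z_i|\le z_i^2$. We have $\nabla F(0)=\nabla p(0)$, and this vector has $\ell_1$ norm at most $d$. So replacing $\nabla F(0)\cdot\theta$ by $\nabla p(0)\cdot z$ adds at most $d$ to the weight.
\end{proof}

\section{Higher Orders and Analytic Functions}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\emph{Upper bound.} For $l\ge2$, let $p_l(z)=\partial_z^lp(x_0)/l!$. It is homogeneous of degree $l$, and $\norm{p_l}\le(4d^2/l^2)^l$. Apply Theorem~\ref{thm:main} to $p_l$ at the origin, and use homogeneity. With $\xi=d^2\norm z_\infty$, we obtain probability vectors $\mu_l$ such that
\[
|p_l(z)|\le\alpha_l\,d^4\xi^{l-2}\norm z_{\mu_l}^2\quad\forall z\in\reals^n,\qquad\alpha_l=Cl^4(4/l^2)^l .
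\]
The $\alpha_l$ are summable. Theorem~\ref{thm:main} also gives $|R_1(z)|\le\alpha_1d^4\norm z_{\mu_1}^2$, with $\alpha_1=C$. Let $\mu$ be proportional to $\sum_{l\ge1}\alpha_l\mu_l$.

If $\xi\le1$, use $R_{k-1}=\sum_{l\ge k}p_l$. If $\xi>1$, use $R_{k-1}=R_1-\sum_{2\le l<k}p_l$. In both cases every power of $\xi$ that occurs is at most $\xi^{k-2}$, which proves \eqref{eq:mixed}.

Now let $\bar\mu_i=\frac12(\mu_i+1/n)$ and $V=\sum_i\bar\mu_i|z_i|^k$. Then $\norm z_\mu^2\le2V^{2/k}$ by H\"older's inequality, and $\norm z_\infty^k\le2nV$. So \eqref{eq:mixed} gives $|R_{k-1}(z)|\le Cd^{2k}n^{1-2/k}V$.

\emph{Lower bound.} Let $m>n/4$ be the largest power of two with $2m\le n$. With the Hadamard rows of \S\ref{sec:example}, the form
\[
q(v,y)=\sum_{i=1}^mv_i^{k-2}(a_i\cdot y/m)^2
\]
is homogeneous of degree $k$, and bounded by $1$ on the cube. Let $s=\lfloor d/k\rfloor\ge d/(2k)$, and obtain $p$ from $q$ by substituting $T_s$ of a new variable for each variable. Then $p$ has degree at most $d$ and $\norm p\le1$.

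Let every coordinate of $x_0$ equal $\cos(\pi/(2s))$, which is a zero of $T_s$. Then $p$ vanishes to order $k$ at $x_0$, so $R_{k-1}(z)=p(x_0+z)$. For $|\eta|\le1$, $T_s$ takes the value $\eta$ at $\cos((\frac\pi2-\arcsin\eta)/s)$. By the mean value theorem, this point is within $\frac{\pi|\eta|}{2s}\cdot\frac\pi s\le5|\eta|/s^2$ of $\cos(\pi/(2s))$.

Suppose $w$ is an enclosure of order $k$ and weight $W$, and put $\epsilon=m^{-1/k}$. At $v=e_i$ and $y=\epsilon a_i$ we have $q=\epsilon^2$. Hence
\[
\epsilon^2\le(5/s^2)^k\Big(w_{v_i}+\frac1m\sum_{i'}w_{y_{i'}}\Big).
\]
Averaging over $i$ gives $W\ge(s^2/5)^km^{1-2/k}\ge\frac14(20k^2)^{-k}d^{2k}n^{1-2/k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We use a change of variable familiar from Barvinok's interpolation method \cite{barvinok}. Let $r=\sqrt{1-e^{-2/\delta}}$, so that $1-r\ge\frac12e^{-2/\delta}$, and put
\[
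\chi(t)=-\tfrac\delta2\log(1-rt).
\]
Then $\chi(0)=0$ and $\chi(r)=1$. For $|t|\le1$ we have $|\operatorname{Im}\chi(t)|\le\frac\pi4\delta$ and $-\frac\delta2\ln2\le\operatorname{Re}\chi(t)\le1+\frac\delta2\ln2$. Thus $\chi(t)\in\Omega_\delta$, and $\chi(t)x\in\Omega_\delta^n$ for all $x\in K$. Expand
\[
f(\chi(t)x)=\sum_{l\ge0}q_l(x)t^l .
\]
Because $\chi(0)=0$, $q_l$ is a real linear combination of the homogeneous Taylor terms of $f$ at $0$ of degree at most $l$. So it is a polynomial of degree at most $l$, and $\norm{q_l}\le1$ by Cauchy's estimate.

Setting $t=r$ gives $f=\sum_lr^lq_l$ on $K$. By Lemma~\ref{lem:markov}(b), this series can be differentiated term by term any number of times. Adding the enclosures that Theorem~\ref{thm:order} provides for the $q_l$, we obtain an enclosure of $f$ of weight at most
\[
Cn^{1-2/k}\sum_ll^{2k}r^l\le Cn^{1-2/k}\frac{(2k)!}{(1-r)^{2k+1}}\le C_k\,e^{(4k+2)/\delta}n^{1-2/k}.\qedhere
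\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lse}]
On $\Omega_\delta^n$, each $e^{x_i/\delta}$ lies in the sector $|\arg|<1$. Their average lies in the same sector, and has modulus between $e^{-(1+\delta)/\delta}\cos1$ and $e^{(1+\delta)/\delta}$. So $f$ is holomorphic there, and $|f|\le1+\delta(2-\ln\cos1)\le2$, since $\delta\le1/(2\ln4)$.

We have $f(0)=0$ and $\partial_if(0)=1/n$, while $f(e_i)\ge1-\delta\ln n=\frac12$. Therefore $w_i\ge R_1(e_i)\ge\frac14$ for every $i$.
\end{proof}

\end{document}
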